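\documentclass[12pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mM}{\bm{M}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vy}{\bm{y}}
\newcommand{\ty}{\tilde{\bm{y}}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\hbeta}{\hat{\bm{\beta}}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\htheta}{\hat{\bm{\theta}}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\hmu}{\hat{\bm{\mu}}}
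\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\spnorm}[1]{\left\|#1\right\|_{\mathsf{sp}}}

\begin{document}

\title{Consistency of Stochastic Gates: a short proof for linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a sparse coefficient vector in a Gaussian linear model is estimated by the method of stochastic gates (STG). Jana, Li, Yamada and Lindenbaum \cite{JLYL21} showed that the estimate converges to the ground truth, and deduced that it recovers the support. We give a short proof of their theorem under the same hypotheses. Once the noise orthogonal to the features is deleted, which leaves the estimator unchanged, the optimal value of the objective tends to zero, and the triangle inequality bounds the error. The proof needs no tail bounds, matrix inverses or matrix square roots. It also covers approximate minimizers, and gives a finite-sample prediction bound for every design.

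\medskip
\noindent\textbf{Keywords:} Stochastic gates, consistency, support recovery, non-convex penalty, orthogonal projection
\end{abstract}

\section{Introduction}

Why does a regression whose features are switched on and off at random find the true coefficients? The question arises in sparse recovery, where the search for the best subset of features is NP-hard \cite{Nat95} and is commonly replaced by a continuous problem. The LASSO \cite{Tib96} does this with a convex penalty, and the SCAD \cite{FL01} with a non-convex one. A more recent approach multiplies each coefficient by a random gate and penalizes the expected number of open gates. The Hard-Concrete gates of \cite{LWK18} and the Gaussian stochastic gates (STG) of \cite{YLNK20} are of this kind.

For linear models, the consistency of the STG is the main theorem of Jana, Li, Yamada and Lindenbaum \cite[Theorem 2]{JLYL21}. Their proof, the only one we know of, adapts the analysis of the SCAD by Huang and Xie \cite{HX07}. It first restricts the design to an event on which the Gram matrix is invertible. It then compares the estimator with a reference point whose gates are almost deterministic, and uses Mills' ratio and a union bound to restrict to a second event, on which these gates take their intended values. The comparison produces a cross term between the noise and the estimation error. This term is absorbed using the square root of the Gram matrix and its inverse, the resulting quadratic form is averaged by a trace computation, and the conditioning on the two events is finally removed.

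In this note we make two changes that allow us to omit this machinery. First, we project the response onto the column space of the design \emph{before} making any comparison. The true fit is close to the projected response, so the optimal fit must be close to it as well, and hence the two fits are close to each other. No cross term appears and no matrix is inverted, so the first event is not needed. Second, we make the reference gates deterministic by a limit taken with the data held fixed. This leaves no remainder to estimate, so the second event is not needed either. The hypotheses on the design enter only in the last display of the proof.

The ingredients are classical, and our contribution is the shorter argument that they give together. Comparing with the true parameter and discarding the penalty of the estimator is the strategy of \cite{HX07,JLYL21}; for designs of full rank, our use of Pythagoras' theorem is a geometric form of the square completed there. Projecting the noise is standard in the study of least squares (see \cite[Chapter 2]{RH23}). That an objective with random gates reduces to best subset selection at deterministic gates is also known; see \cite[Theorem 1]{YHY20} for Bernoulli gates.

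Section~\ref{sec:problem} fixes the model and the estimator. Section~\ref{sec:update} gives a quick derivation of the coefficient update in the Projected-STG algorithm of \cite{JLYL21}. Section~\ref{sec:theory}, which does not depend on Section~\ref{sec:update}, proves the main theorem and deduces support recovery. Our Theorems~\ref{thm:update}--\ref{thm:support} carry the same numbers as their counterparts in \cite{JLYL21}.

\subsection{Problem Setting}
\label{sec:problem}

We observe a fixed or random design matrix $\mX\in\RR^{N\times D}$ and a response
\begin{equation}\label{eq:model}
\vy=\mX\vbeta^*+\veps,\qquad \veps\sim\mathcal N(0,\sigma^2\bm I_N),
\end{equation}
where $\veps$ is independent of $\mX$ and $\sigma$ is a constant. The number $\|\vbeta^*\|_0$ of non-zero coefficients is at most $K$. All of $D$, $K$ and $\vbeta^*$ may depend on $N$. For a fixed $\tau>0$, the gates $\vz=\vz(\vmu)$ with parameter $\vmu\in\RR^D$ are
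\[
z_d=\max(0,\min(1,\mu_d+\delta_d)),\qquad d=1,\dots,D,
\]
where the $\delta_d\sim\mathcal N(0,\tau^2)$ are independent of each other and of the data. We write $\EE_{\vz}$ for the average over the gates alone, while $\EE$ and $\PP$ refer to the data and the gates jointly. For a regularization parameter $\lambda_N\ge0$, the STG objective is
\begin{equation}\label{eq:risk}
\Risk_{\vy}(\vtheta,\vmu)=\frac1N\,\EE_{\vz}\|\vy-\mX(\vtheta\odot\vz(\vmu))\|_2^2+\lambda_N\sum_{d=1}^D\Phi\Big(\frac{\mu_d}{\tau}\Big).
\end{equation}
Here $\odot$ is the entrywise product and $\Phi$ is the standard normal distribution function, so that the last sum equals $\EE_{\vz}\|\vz\|_0$.

The STG estimator is $\hbeta=\htheta\odot\vz(\hmu)$, where $(\htheta,\hmu)$ is any measurable function of the data with
\begin{equation}\label{eq:opt}
\Risk_{\vy}(\htheta,\hmu)\le\inf_{\vtheta,\vmu\in\RR^D}\Risk_{\vy}(\vtheta,\vmu)+\xi_N,
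\end{equation}
for a given sequence of tolerances $\xi_N\ge 0$ tending to zero. We also permit $\hat\mu_d=+\infty$ or $-\infty$, meaning a gate that is always $1$ or always $0$. The exact minimizers considered in \cite{JLYL21} are the case $\xi_N=0$. Remark~\ref{rmk:existence} explains why the wider definition is useful.

\section{The Projected-STG update}
\label{sec:update}

The Projected-STG algorithm alternates a gradient step in $\vmu$ with a minimization in $\vtheta$. The latter is based on the following closed form.

\begin{theorem}\label{thm:update}
Fix $\mX$, $\vy$ and $\vmu\in\RR^D$, and put
\[
\mM=(\mX^\sfT\mX)\odot\EE_{\vz}[\vz\vz^\sfT],\qquad \vb=(\mX^\sfT\vy)\odot\EE_{\vz}[\vz].
\]
Minimizing \eqref{eq:risk} over $\vtheta$ is equivalent to minimizing $\vtheta^\sfT\mM\vtheta-2\vtheta^\sfT\vb$. If no column of $\mX$ is zero, then $\mM$ is positive definite and the unique minimizer is $\mM^{-1}\vb$.
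\end{theorem}

\begin{remark}
In \cite{JLYL21} the second assertion is obtained from Schur's product theorem, for $\mX$ of full column rank. The condition above allows $D>N$.
\end{remark}

\begin{proof}
Expanding in coordinates gives $\EE_{\vz}\|\mX(\vtheta\odot\vz)\|_2^2=\vtheta^\sfT\mM\vtheta$ and $\EE_{\vz}[\vy^\sfT\mX(\vtheta\odot\vz)]=\vtheta^\sfT\vb$, which proves the first assertion. Suppose that $\theta_d\ne0$ for some $d$. With positive probability the $d$-th gate is $1$ and all the others are $0$, and then $\mX(\vtheta\odot\vz)$ is $\theta_d$ times the $d$-th column of $\mX$. Hence $\vtheta^\sfT\mM\vtheta>0$. The quadratic is therefore strictly convex, and its gradient vanishes at $\mM^{-1}\vb$.
\end{proof}

\section{Convergence and support recovery guarantees}
\label{sec:theory}

Let $\mG=\frac1N\mX^\sfT\mX$. We denote the spectral norm of a symmetric matrix by $\spnorm{\cdot}$ and its smallest eigenvalue by $\rho_{\min}(\cdot)$. The second assertion below, with $\xi_N=0$, is the main theorem of \cite{JLYL21}.

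\begin{theorem}[Consistency]\label{thm:main}
For every design and every $N$,
\begin{equation}\label{eq:bound}
\frac1N\,\EE\|\mX(\hbeta-\vbeta^*)\|_2^2\le\frac{4\sigma^2D}{N}+2K\lambda_N+2\xi_N.
\end{equation}
If moreover $D/N\to0$, $K\lambda_N\to0$ and
\[
\spnorm{\mG-\EE\mG}\xrightarrow{P}0,\qquad \rho=\lim_{N\to\infty}\rho_{\min}(\EE\mG)>0,
\]
then $\|\hbeta-\vbeta^*\|_2\to0$ in probability.
\end{theorem}

\begin{remark}
The proof uses the law of the noise only through $\EE[\veps\veps^\sfT\mid\mX]=\sigma^2\bm I_N$, so the noise need not be Gaussian.
\end{remark}

\begin{proof}
Let $\ve$ be the orthogonal projection of $\veps$ onto the column space of $\mX$, and put $\ty=\mX\vbeta^*+\ve$. Given $\mX$, the vector $\ve$ has at most $D$ coordinates in an orthonormal basis of this space, each with second moment $\sigma^2$. Thus $\EE\|\ve\|_2^2\le\sigma^2D$.

Since $\vy-\ty=\veps-\ve$ is orthogonal to the column space, Pythagoras' theorem gives
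\[
\|\vy-\mX\vbeta\|_2^2=\|\ty-\mX\vbeta\|_2^2+\|\vy-\ty\|_2^2\qquad\text{for all }\vbeta.
\]
So $\Risk_{\vy}-\Risk_{\ty}$ does not depend on $(\vtheta,\vmu)$, and \eqref{eq:opt} remains true with $\ty$ in place of $\vy$.

Keeping the data fixed, take $\vtheta=\vbeta^*$, and send $\mu_d$ to $+\infty$ on the support of $\vbeta^*$ and to $-\infty$ elsewhere. Then $\vtheta\odot\vz(\vmu)\to\vbeta^*$ boundedly, so $\Risk_{\ty}(\vtheta,\vmu)\to\frac1N\|\ve\|_2^2+\lambda_N\|\vbeta^*\|_0$. As the penalty is non-negative, it follows that
\[
\frac1N\,\EE_{\vz}\|\ty-\mX\hbeta\|_2^2\le\Risk_{\ty}(\htheta,\hmu)\le\frac1N\|\ve\|_2^2+K\lambda_N+\xi_N.
\]
Now $\mX(\hbeta-\vbeta^*)=\ve-(\ty-\mX\hbeta)$, and so
\[
\frac1N\,\EE\|\mX(\hbeta-\vbeta^*)\|_2^2\le\frac2N\,\EE\|\ve\|_2^2+\frac2N\,\EE\|\ty-\mX\hbeta\|_2^2\le\frac{4\sigma^2D}{N}+2K\lambda_N+2\xi_N,
\]
which is \eqref{eq:bound}. Finally, for $\vu=\hbeta-\vbeta^*$ we have
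\[
\frac1N\|\mX\vu\|_2^2=\vu^\sfT\mG\vu\ge\Big(\rho_{\min}(\EE\mG)-\spnorm{\mG-\EE\mG}\Big)\|\vu\|_2^2.
\]
The left side tends to $0$ in mean by \eqref{eq:bound}, and the factor in parentheses tends to $\rho>0$ in probability. Hence $\|\vu\|_2\to0$ in probability.
\end{proof}

Support recovery follows from consistency by the same separation argument as in \cite{JLYL21}.

\begin{theorem}[Recovery of the support]\label{thm:support}
Assume the hypotheses of Theorem~\ref{thm:main}. Let the support $S$ of $\vbeta^*$ have exactly $K$ elements, with $\min_{d\in S}|\beta^*_d|>\eta$ for a constant $\eta>0$. Let $\hat S$ index the $K$ entries of $\hbeta$ that are largest in magnitude, with any rule for ties. Then $\PP[\hat S=S]\to1$.
\end{theorem}

\begin{remark}
The statement of \cite[Theorem 3]{JLYL21} has a maximum in place of the minimum. This is a misprint, since the proof there uses the minimum. A bound on the maximum would not suffice: if $\mG=\bm I_3$, the coefficient vectors $(1,1/N,0)$ and $(1,0,1/N)$ give Gaussian responses whose means are only $\sqrt{2/N}$ apart, so no procedure can distinguish them consistently.
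\end{remark}

\begin{proof}
If $\|\hbeta-\vbeta^*\|_2<\eta/2$, then $|\hat\beta_d|>\eta/2$ for $d\in S$ and $|\hat\beta_d|<\eta/2$ for $d\notin S$, so $\hat S=S$. By Theorem~\ref{thm:main} this happens with probability tending to $1$.
\end{proof}

Because \eqref{eq:bound} assumes nothing about $\mX$, it also gives a single finite-sample guarantee for fixed and random designs.

\begin{corollary}
Let $|S|=K$ and $\min_{d\in S}|\beta^*_d|>\eta>0$. For every design, every $N$ and every $\kappa>0$,
\[
\PP[\hat S\ne S]\le\PP[\rho_{\min}(\mG)<\kappa]+\frac{8}{\kappa\eta^2}\Big(\frac{2\sigma^2D}{N}+K\lambda_N+\xi_N\Big).
\]
\end{corollary}

\begin{proof}
If $\hat S\ne S$, then $\|\hbeta-\vbeta^*\|_2\ge\eta/2$, as we have just seen. If also $\rho_{\min}(\mG)\ge\kappa$, then $\frac1N\|\mX(\hbeta-\vbeta^*)\|_2^2\ge\kappa\eta^2/4$. Apply Markov's inequality and \eqref{eq:bound}.
\end{proof}

We close with the reason for the form of \eqref{eq:opt}. None of the proofs above relies on it.

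\begin{remark}\label{rmk:existence}
When $\lambda_N>0$, the objective has no minimizer with $\vmu$ finite. To see this, let
\[
m=\min_{\vbeta}\Big\{\frac1N\|\vy-\mX\vbeta\|_2^2+\lambda_N\|\vbeta\|_0\Big\},
\]
which is attained by a least squares fit on one of the finitely many supports. The objective \eqref{eq:risk} is the average over the gates of
\[
g(\vz)=\frac1N\|\vy-\mX(\vtheta\odot\vz)\|_2^2+\lambda_N\|\vz\|_0\ge m.
\]
The limit in the proof of Theorem~\ref{thm:main}, applied to a minimizing $\vbeta$, shows that the infimum of \eqref{eq:risk} equals $m$ and is attained at some $\vmu\in\{\pm\infty\}^D$. For finite $\vmu$, however, there is a positive probability that all gates are non-zero but so small that $g(\vz)>\frac1N\|\vy\|_2^2\ge m$. Hence $\Risk_{\vy}(\vtheta,\vmu)>m$. For the estimator to exist one must therefore allow either infinite gate parameters or a positive tolerance, and Theorem~\ref{thm:main} covers both.
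\end{remark}

\begin{thebibliography}{YLNK20}

\bibitem[FL01]{FL01}
J.~Fan and R.~Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
\emph{Journal of the American Statistical Association}, 96:1348--1360, 2001.

\bibitem[HX07]{HX07}
J.~Huang and H.~Xie.
Asymptotic oracle properties of SCAD-penalized least squares estimators.
In \emph{Asymptotics: Particles, Processes and Inverse Problems}, IMS Lecture Notes--Monograph Series 55, pages 149--166, 2007. arXiv:0709.0863.

\bibitem[JLYL21]{JLYL21}
S.~Jana, H.~Li, Y.~Yamada, and O.~Lindenbaum.
Support recovery with Projected Stochastic Gates: theory and application for linear models.
arXiv:2110.15960, 2021. Theorem numbers refer to the version of November 2022.

\bibitem[LWK18]{LWK18}
C.~Louizos, M.~Welling, and D.~P. Kingma.
Learning sparse neural networks through $L_0$ regularization.
In \emph{International Conference on Learning Representations}, 2018.

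\bibitem[Nat95]{Nat95}
B.~K. Natarajan.
Sparse approximate solutions to linear systems.
\emph{SIAM Journal on Computing}, 24:227--234, 1995.

\bibitem[RH23]{RH23}
P.~Rigollet and J.-C. H\"utter.
High-dimensional statistics.
Lecture notes, arXiv:2310.19244, 2023.

\bibitem[Tib96]{Tib96}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.

\bibitem[YHY$^+$20]{YHY20}
M.~Yin, N.~Ho, B.~Yan, X.~Qian, and M.~Zhou.
Probabilistic best subset selection via gradient-based optimization.
arXiv:2006.06448, 2020.

\bibitem[YLNK20]{YLNK20}
Y.~Yamada, O.~Lindenbaum, S.~Negahban, and Y.~Kluger.
Feature selection using stochastic gates.
In \emph{International Conference on Machine Learning}, 2020. arXiv:1810.04247.

\end{thebibliography}

\end{document}
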